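# Transitivity of Relevance: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Geiger and Heckerman that strictly positive binary distributions and regular Gaussian distributions satisfy propositional transitivity, and hence that relevance is a transitive relation for them. One computation with cumulant generating functions treats both families. It uses neither positivity nor regularity, and so it also confirms the conjecture that these assumptions can be dropped.

## 1 Introduction

Suppose two variables stay independent no matter which other variables are observed. One would like to conclude that the domain splits into two independent parts, with one of the variables in each. Geiger and Heckerman [1990, 1993] show that this conclusion is valid exactly when relevance is a transitive relation. Their main result is that strictly positive binary distributions and regular Gaussian distributions have this property [1993, Theorems 12 and 13].

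Nearly all the work lies in their Theorem 12, which establishes an axiom called *propositional transitivity*. For binary variables, their proof divides the domain into eight sets, proves a lemma consisting of six implications, and then derives four further properties. For Gaussian variables, a separate proof combines three properties of normal distributions in an analysis of four cases. We know of no other proof. They conjecture that positivity and regularity are unnecessary.

We prove the axiom for both families together. In either family, the cumulant generating function given a variable $e$ is an affine function of the value of $e$, and the axiom follows by taking one mixed derivative. Zero probabilities and singular covariance matrices need no special treatment.

The ingredients have a history. The case of the axiom in which its three partitions agree is a form of *weak transitivity* [Dawid, 1979; Pearl, 1988]. For three binary variables it follows from the decomposition of a covariance into parts within and between groups, which goes back to Yule [1903]; see Šimeček [2026, Lemma 3] for a recent account. Our Equation 5 is this decomposition for an exponentially reweighted distribution. Becker, Geiger, and Meek [2000] derive a related axiom for strictly positive binary distributions from a vanishing product. Testing for a factorization by a mixed derivative is classical, and Shpilka and Volkovich [2010] use such a test for multilinear polynomials. Affine conditional cumulant generating functions define the compound autoregressive models of Darolles, Gouriéroux, and Jasiak [2006]. The induction that leads from the axiom to transitivity is Geiger and Heckerman's, and we include it for completeness.

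Section 2 contains the definitions and two lemmas. Section 3 proves the axiom and deduces transitivity. Section 4 gives a consequence for similarity networks. The few lines that are specific to each family appear in Appendices A and B.

## 2 Independence and Cumulant Generating Functions

Lowercase letters denote real-valued variables, uppercase letters denote finite sets of variables, and bold letters denote values. Every distribution in this article is either *finite*, meaning that each variable has finitely many values, or Gaussian.

**Definition** A distribution is *binary* if each variable takes its values in $\{0,1\}$. It is *Gaussian* if it is multivariate normal. Zero probabilities and singular covariance matrices are allowed.

**Definition** In a finite distribution, a value of a variable is *possible* if it has positive probability. For a Gaussian variable with positive variance, every real value is possible, and conditioning on it refers to the usual normal conditional distribution. A constant variable has one possible value.

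We write $I(X,Y\mid Z)$ when $X$ and $Y$ are conditionally independent given $Z$, and $I(X,Y\mid e=\mathbf e)$ when they are independent given the possible value $\mathbf e$ of $e$. The next definition is from [Geiger and Heckerman, 1993].

**Definition** Let $P$ be a distribution over $V$, and let $x,y\in V$ be distinct.

- $x$ and $y$ are *mutually irrelevant* if $I(x,y\mid Z)$ holds for all $Z\subseteq V\setminus\{x,y\}$. If they are not, we write $\mathit{relevant}(x,y)$.
- $x$ and $y$ are *uncoupled* if $I(V_1,V_2\mid\emptyset)$ holds for some partition $\{V_1,V_2\}$ of $V$ with $x\in V_1$ and $y\in V_2$.
- $P$ is *transitive* if $\mathit{relevant}(x,y)$ and $\mathit{relevant}(y,z)$ imply $\mathit{relevant}(x,z)$ for all distinct $x,y,z\in V$.

**Definition** The *cumulant generating function* (cgf) of a distribution over $V$ is

$$K(t)=\log E\exp\Big(\sum_{v\in V}t_v\,v\Big),\qquad t\in\mathbb R^V .$$

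We write $t_A$ for the coordinates of $t$ in $A$, and $\partial_v$ for $\partial/\partial t_v$.

The cgf of a finite distribution is the logarithm of a finite positive combination of exponentials. The cgf of a Gaussian distribution is a polynomial of degree at most two. Both are real analytic on all of $\mathbb R^V$.

We use two textbook facts. First, a cgf that is finite everywhere determines its distribution [Billingsley, 1995, Sections 29 and 30]. Second, a real analytic function on $\mathbb R^n$ that vanishes on a nonempty open set vanishes everywhere [Krantz and Parks, 2002].

**Lemma 1** *Let $K$ be the cgf of a distribution over $V$, let $A\subseteq V$, and let $B=V\setminus A$. Then $I(A,B\mid\emptyset)$ holds if and only if, for every $a\in A$, the function $\partial_aK$ does not depend on $t_B$.*

**Proof:** The product of the marginal distributions of $A$ and $B$ has the cgf $K(t_A,0)+K(0,t_B)$. Thus, independence is equivalent to

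$$K(t_A,t_B)=K(t_A,0)+K(0,t_B).$$

This identity implies the condition on the derivatives. Conversely, the condition says that $K(t_A,t_B)-K(t_A,0)$ is constant in $t_A$. Its value at $t_A=0$ is $K(0,t_B)$, which gives the identity. $\Box$

The next lemma states what the two families have in common.

**Lemma 2** *Let $P(U,e)$ be a binary or Gaussian distribution in which $e$ is not constant. There are real analytic functions $C$ and $D$ on $\mathbb R^U$ such that, for every possible value $\mathbf e$, the cgf of $P(U\mid e=\mathbf e)$ is*

$$C(t)+\mathbf e\,D(t).\tag{1}$$

In the binary case, the reason is that every function on $\{0,1\}$ is affine. In the Gaussian case, it is that regression is linear. Appendices A and B give $C$ and $D$ explicitly.

## 3 Transitive Distributions

We first prove propositional transitivity.

**Theorem 3** *Let $P(U,e)$ be a binary or Gaussian distribution, and let $\mathbf e'$ and $\mathbf e''$ be distinct possible values of $e$. Given partitions $\{X_1,X_2\}$, $\{Y_1,Y_2\}$, and $\{Z_1,Z_2\}$ of $U$, put $R_i=X_i\cap Y_i\cap Z_i$ for $i=1,2$. Then*

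$$
\begin{aligned}
&I(X_1,X_2\mid\emptyset)\ \ \&\ \ I(Y_1,Y_2\mid e=\mathbf e')\ \ \&\ \ I(Z_1,Z_2\mid e=\mathbf e'')\ \Rightarrow\\
&\qquad I\big(R_1,\{e\}\cup (U\setminus R_1)\mid\emptyset\big)\ \vee\ I\big(R_2,\{e\}\cup (U\setminus R_2)\mid\emptyset\big).
\end{aligned}\tag{2}
$$

**Proof:** Let $\phi(s)=\log E\exp(se)$ be the cgf of $e$. Its second derivative $\phi''(s)$ is the variance of $e$ after its distribution is reweighted in proportion to $\exp(se)$. Since $e$ is not constant, $\phi''>0$ everywhere.

Conditioning on $e$ and using Equation 1, we find that the cgf of $P(U,e)$ is

$$K(t,s)=\log E\exp\big(se+C(t)+eD(t)\big)=C(t)+\phi\big(s+D(t)\big).\tag{3}$$

Hence, the cgfs of $P(U)$, $P(U\mid e=\mathbf e')$, and $P(U\mid e=\mathbf e'')$ are, respectively,

$$F=C+\phi(D),\qquad G=C+\mathbf e'D,\qquad H=C+\mathbf e''D.\tag{4}$$

Assume the antecedents of Equation 2, and let $a\in R_1$ and $b\in R_2$. All three partitions separate $a$ from $b$. By Lemma 1, the operator $\partial_a\partial_b$ annihilates $F$, $G$, and $H$. It also annihilates $C$ and $D$, which are linear combinations of $G$ and $H$ because $\mathbf e'\ne\mathbf e''$. The chain rule therefore gives

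$$0=\partial_a\partial_bF=\phi''(D)\;\partial_aD\;\partial_bD.\tag{5}$$

If $\partial_bD$ is nonzero at some point for some $b\in R_2$, then every $\partial_aD$ with $a\in R_1$ vanishes near that point, and so vanishes everywhere by analyticity. Thus, either $\partial_aD\equiv0$ for all $a\in R_1$, or $\partial_bD\equiv0$ for all $b\in R_2$. By symmetry, we may assume the former.

Equations 3 and 4 now show that, for every $a\in R_1$,

$$\partial_aK(t,s)=\partial_aC(t)=\partial_aF(t)=\partial_aG(t)=\partial_aH(t).$$

This function does not depend on $s$. By Lemma 1, applied to $F$, $G$, and $H$ in turn, it does not depend on $t_{X_2}$, on $t_{Y_2}$, or on $t_{Z_2}$. Since $X_2\cup Y_2\cup Z_2=U\setminus R_1$, Lemma 1 applied to $K$ yields $I(R_1,\{e\}\cup(U\setminus R_1)\mid\emptyset)$. $\Box$

The saving occurs just after Equation 5. If one fixes the values of the variables in $U\setminus(R_1\cup R_2)$, as the original binary proof does, then each choice of values gives its own disjunction. Much effort is needed to show that one alternative serves all choices. Here the parameter $t$ takes the place of these values, and analyticity prevents the alternative from changing.

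In a strictly positive binary distribution or a regular Gaussian distribution, every value of $e$ is possible. Theorem 3 thus contains all of Theorem 12 of [Geiger and Heckerman, 1993].

Once zeros are allowed, the requirement that $\mathbf e'$ and $\mathbf e''$ be possible is needed. For example, let $a$ and $b$ be independent fair coins, and let $c=a$, $d=b$, and $e=0$. Take $\{\{a,c\},\{b,d\}\}$ for the first two partitions. If independence given $e=1$ were counted as vacuously true, the third partition could be $\{\{a,d\},\{b,c\}\}$. Then $R_1=\{a\}$ and $R_2=\{b\}$, and both alternatives fail.

We now pass from the axiom to transitivity.

**Theorem 4** *Consider a family of distributions that is closed under marginalization and under conditioning on a possible value of a variable. Suppose that every member satisfies Equation 2 for all choices of $e$, of distinct possible values, and of partitions. Then, in every member, two variables are mutually irrelevant if and only if they are uncoupled, and every member is transitive.*

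**Proof:** Let $P$ be a member, defined over $V$. Suppose $x$ and $y$ are uncoupled by $\{V_1,V_2\}$. Conditioning on a set $Z$ conditions the two factors of $P(V_1)P(V_2)$ separately, on $Z\cap V_1$ and on $Z\cap V_2$. The result is again a product, so $x$ and $y$ are mutually irrelevant.

We prove the converse by induction on $|V|$. It is immediate when $V=\{x,y\}$. Otherwise, choose $e\in V\setminus\{x,y\}$ and let $U=V\setminus\{e\}$. If $x$ and $y$ are mutually irrelevant in $P$, then they are so in $P(U)$, and the induction hypothesis gives a partition $\{X_1,X_2\}$ of $U$ that uncouples them. If $e$ is constant, we add it to $X_1$ and are done.

If $e$ is not constant, choose distinct possible values $\mathbf e'$ and $\mathbf e''$. The statements $I(x,y\mid Z\cup\{e\})$ imply that $x$ and $y$ are mutually irrelevant in $P(U\mid e=\mathbf e')$ and in $P(U\mid e=\mathbf e'')$. (For finite distributions this holds by definition; for Gaussian distributions see Appendix B.) The induction hypothesis gives partitions $\{Y_1,Y_2\}$ and $\{Z_1,Z_2\}$ that uncouple them in these two distributions. Number the parts so that $x\in R_1$ and $y\in R_2$. Either alternative of Equation 2 then uncouples $x$ and $y$ in $P$.

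Finally, suppose $x$ and $z$ are mutually irrelevant, and take a partition that uncouples them. The same partition uncouples any third variable $y$ from $x$ or from $z$. Hence $\mathit{relevant}(x,y)$ and $\mathit{relevant}(y,z)$ cannot both hold. $\Box$

Theorem 4 is Theorem 13 of [Geiger and Heckerman, 1993]. We have made explicit that the axiom is applied to marginal and conditional distributions, as it is in their proof. Some such hypothesis is necessary. Let $x$ and $y$ be independent fair coins, and let $z$ and $w$ each record the pair of outcomes. No three of these variables split into two independent sets, so Equation 2 holds vacuously for the four together. Yet $z$ is relevant to both $x$ and $y$, which are mutually irrelevant.

**Theorem 5** *All binary distributions and all Gaussian distributions are transitive. In each of them, two variables are mutually irrelevant if and only if they are uncoupled.*

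**Proof:** Both families are closed under marginalization and conditioning, and by Theorem 3 their members satisfy Equation 2. Thus, Theorem 4 applies. $\Box$

## 4 Similarity Networks

A similarity network [Heckerman, 1990] has a hypothesis variable $h$ and one local network for each of several sets $H_i$ of values of $h$. Geiger and Heckerman [1993] describe two rules for choosing the variables of a local network, both applied to $P(\cdot\mid h\in H_i)$. A network of *type 1* keeps the variables connected to $h$ in a minimal Bayesian network. By their Theorem 7, these are the variables that are not uncoupled from $h$. A network of *type 2* keeps the variables relevant to $h$.

Since $H_i$ may contain more than two hypotheses, it is useful to allow $h$ to have many values.

**Theorem 6** *Let $P$ be a finite distribution in which every variable other than $x$ and $h$ is binary. Then $x$ and $h$ are mutually irrelevant if and only if they are uncoupled.*

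**Proof:** Appendix A requires only $e$ to be binary, and hence so does the proof of Theorem 3. The induction in Theorem 4, run with $y=h$, always chooses $e$ outside $\{x,h\}$. It therefore applies unchanged. $\Box$

Consequently, when all variables except $h$ are binary and each $H_i$ has positive probability, the two types of network keep the same variables.

## 5 Summary

Binary and Gaussian distributions satisfy propositional transitivity for the same reason: the cgf given one variable is affine in the value of that variable. The three antecedents of the axiom then force a product of two analytic functions to vanish, and the two factors correspond to the two alternatives of the conclusion. This argument replaces both of the original proofs and removes the assumptions of positivity and regularity.

## Appendix A: Binary Distributions

We prove Lemma 2 for any finite distribution in which $e$ is binary and not constant. Let $K_0$ and $K_1$ be the cgfs of $P(U\mid e=0)$ and $P(U\mid e=1)$. Then $C=K_0$ and $D=K_1-K_0$ are real analytic, and $K_{\mathbf e}=C+\mathbf eD$ for $\mathbf e=0,1$. $\Box$

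## Appendix B: Gaussian Distributions

We prove Lemma 2 for a Gaussian distribution. Regard $U$ as a vector, let $\beta_u=\mathrm{Cov}(u,e)/\mathrm{Var}(e)$, and put $W=U-\beta e$. Since $W$ and $e$ are jointly normal and uncorrelated, they are independent. Hence $P(U\mid e=\mathbf e)$ is the Gaussian distribution of $W+\beta\mathbf e$. Its cgf is $C+\mathbf eD$, where $C$ is the cgf of $W$ and $D(t)=\sum_u\beta_ut_u$. Both are polynomials. $\Box$

The same representation justifies the conditioning step in Theorem 4. The statement $I(x,y\mid Z\cup\{e\})$ says that $I(x,y\mid Z)$ holds in $P(U\mid e=\mathbf e)$ for almost every $\mathbf e$. These distributions are translates of one another, so it holds for every $\mathbf e$.
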